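# Rigidity of Zero Duality Gap for Typical Abstract Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bui, Burachik, Kruger and Yost characterized, in the framework of abstract convexity, the formula $(f+g)^*=f^*\Box g^*$. This formula says that the problem of minimizing $f+g-l$ has zero duality gap for every abstract linear function $l$. We show that for a typical $f$ it holds only in trivial cases.

Let $X\subset\mathbb R^n$, $n\ge2$, be a compact set equal to the closure of its interior. Let $\mathcal L$ be a finite-dimensional space of functions, real analytic on a connected neighbourhood of $X$, that contains the coordinates and $\|x\|^2$. For a typical continuous function $f$ on $X$, in the sense of Baire category, a bounded lower semicontinuous function $g$ satisfies the formula if and only if $g=\lambda f+h$, with $\lambda\ge0$ and $h$ abstract affine. Likewise, $f$ has no nontrivial splitting into bounded lower semicontinuous summands that satisfy the corresponding formula. The same is true of typical functions in the little Hölder spaces.

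The restriction $n\ge 2$ cannot be dropped. For quadratic functions on a compact interval, the functions $g$ that satisfy the formula with any given continuous $f$ span an infinite-dimensional space.

**Contents**

1. Introduction
2. Preliminaries on Support Sets
3. Zero Duality Gap for Typical Functions
4. Rigidity of Support Sets
5. Example

References

## 1 Introduction

Abstract convexity studies upper envelopes of a prescribed family of elementary functions [9]. A linear space $\mathcal L$ of functions plays the role of the dual space, and conjugates and $\varepsilon$-subdifferentials are defined by the usual formulas. If $\mathcal L$ contains the coordinates and $\|x\|^2$, then every bounded lower semicontinuous function on a compact subset of $\mathbb R^n$ is abstract convex. This makes quadratic spaces attractive for nonconvex duality and algorithms [1, 2].

The basic formula of the calculus is
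$$(f_1+\dots+f_m)^*=f_1^*\Box\cdots\Box f_m^*\quad\text{in }\mathcal L. \tag{1}$$
Its value at $l$ expresses the zero duality gap property for the problem of minimizing $f_1+\dots+f_m-l$. In classical convex analysis, (1) holds for all finite convex functions on $\mathbb R^n$.

Jeyakumar, Rubinov and Wu [6] proved that additivity of the epigraphs of abstract conjugates is equivalent to an exact sum rule for $\varepsilon$-subdifferentials. Bui, Burachik, Kruger and Yost [4, Theorems 16 and 35] characterized (1) by inclusions between $\varepsilon$-subdifferentials, extending the convex theorem of Borwein, Burachik and Yao [3]. Further duality conditions and sum rules appear in [1, 5]. The weak\* closed additivity hypothesis of [4] is verified there for the space $\{at^2:a\in\mathbb R\}$. The space spanned by $x_1,\dots,x_n,\|x\|^2$ is also considered [4, Example 25], but the functions that satisfy (1) in it are not determined.

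We ask which functions $g$ satisfy (1) together with a given $f$. The functions $\lambda f+h$, with $\lambda\ge0$ and $h$ abstract affine, always do. Our main result, Theorem 7, shows that for $n\ge2$ and a typical continuous $f$ on a compact domain, no other bounded lower semicontinuous function does. It holds for the space of [4, Example 25] and for all its finite-dimensional analytic enlargements.

Thus, in this setting, smoothness or convexity of $g$ cannot serve as a constraint qualification. For a typical objective, the failure is not repaired by a different nontrivial splitting into bounded lower semicontinuous summands, or by polynomial multipliers of higher degree. We know of no earlier result of this kind in abstract convexity.

The closest analogue is the theorem that typical convex bodies in dimension at least three have only trivial Minkowski summands [10, Section 3.2]. From the theory of decomposable polytopes [11] we borrow the idea of propagating a dilation factor through rigid two-dimensional faces. The link between additivity of convex envelopes and common representing measures is also known; see [12].

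The classical argument rests on simplicial polytopes, and it does not apply here. The available facet normals are only the point evaluations. Moreover, our relation between $f$ and $g$ forces common contact points when these points have independent evaluations. This leads to simple polyhedra, whose facets can be moved freely. We make their two-dimensional faces rigid in the limit by cutting them along families of lines at separated scales.

Section 2 translates (1) into a statement about contact sets. Section 3 states the main theorem and reduces it to a density statement, which is proved in Section 4. Section 5 treats quadratic functions of one variable. Statement numbers from [4] refer to the preprint of October 21, 2019.

## 2 Preliminaries on Support Sets

We write "lsc" for lower semicontinuous. The norm $\|f\|$ and the Lipschitz constant $\operatorname{Lip}f$ of a function are taken over $X$, and $\|f\|$ is the supremum norm.

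### 2.1 Abstract Linear Space

**Definition 1.** Throughout, $X\subset\mathbb R^n$ is a nonempty compact set equal to the closure of its interior. The space $\mathcal L$ of *abstract linear functions* is a finite-dimensional linear space of real analytic functions on a connected open set containing $X$. We assume that it contains $x_1,\dots,x_n$ and $\|x\|^2$. The space of *abstract affine functions* is $\mathcal H:=\mathcal L+\mathbb R$, and $r:=\dim\mathcal H\ge n+2$.

Elements of $\mathcal H$ are Lipschitz on $X$ and are determined by their restrictions to $X$. The space $\mathcal L$ satisfies conditions (A) and (B) of [4, Section 4.1].

For bounded $f,g:X\to\mathbb R$ and $l\in\mathcal L$, put
$$f^*(l):=\sup_X(l-f),\qquad (f^*\Box g^*)(l):=\inf_{l'\in\mathcal L}\{f^*(l')+g^*(l-l')\}.$$
The *support set* of $f$ is $\operatorname{supp}f:=\{h\in\mathcal H:h\le f\text{ on }X\}$.

**Remark 2.** Every bounded lsc function $f$ is $\mathcal H$-convex, that is, it is the upper envelope of $\operatorname{supp}f$. Indeed, for $x_0\in X$ and $\varepsilon>0$, the function $f(x_0)-\varepsilon-a\|\cdot-x_0\|^2$ belongs to $\operatorname{supp}f$ for large $a$.

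### 2.2 Contact Sets

Let $e(x)\in\mathcal H^*$ denote evaluation at $x$. For $A\subset X$, let $K(A)$ be the convex cone generated by $e(A)$, and put $K:=K(X)$. Since $\langle e(x),1\rangle=1$, the cone $K(A)$ is closed when $A$ is compact. The cone $K$ has nonempty interior.

For a bounded lsc function $f$ and $h\in\operatorname{supp}f$, define
$$\hat f(p):=\sup\{\langle p,h'\rangle:h'\in\operatorname{supp}f\},\qquad C_f(h):=\{x\in X:h(x)=f(x)\}.$$
The *contact set* $C_f(h)$ is compact. The function $\hat f$ is closed and sublinear, and $\hat f(e(x))=f(x)$ by Remark 2. For $p\in K$ we have
$$|\hat f(p)-\hat g(p)|\le\|f-g\|\,\langle p,1\rangle. \tag{2}$$
In particular, $\hat f$ is finite on $K$. We call $h\in\operatorname{supp}f$ *optimal at $p$* if $\langle p,h\rangle=\hat f(p)$.

**Lemma 3.** *Let $f$ be bounded and lsc.*

(i) *For each compact $Q\subset\operatorname{int}K$ there is a constant $c_Q$, independent of $f$, with the following property. Optimal elements exist at every $p\in Q$, and all of them satisfy $\|h\|\le c_Q\|f\|$. In particular, $\hat f$ is $c_Q\|f\|$-Lipschitz on $Q$.*

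(ii) *An element $h\in\operatorname{supp}f$ is optimal at $p$ if and only if $p\in K(C_f(h))$.*

*Proof.* (i) Choose $\delta>0$ such that $p+\delta p'\in K$ whenever $p\in Q$ and $\|p'\|\le1$. The constant $-\|f\|$ lies in $\operatorname{supp}f$, so we need only consider those $h\in\operatorname{supp}f$ with $\langle p,h\rangle\ge-\|f\|\langle p,1\rangle$. They also satisfy $\langle p+\delta p',h\rangle\le\|f\|\langle p+\delta p',1\rangle$. Hence $\delta\|h\|\le(2\langle p,1\rangle+\delta)\|f\|$, and the assertion follows.

(ii) Sufficiency is immediate. Suppose that $p\notin K(C_f(h))$. Separation gives $d\in\mathcal H$ with $\langle p,d\rangle>0$ and $d\le0$ on $C_f(h)$. After subtracting a small constant, we have $d<0$ on $C_f(h)$. The lsc function $f-h$ is then bounded away from zero on the compact set $\{d\ge0\}$. Thus $h+td\in\operatorname{supp}f$ for small $t>0$, and $h$ is not optimal. ∎

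**Definition 4.** Two bounded lsc functions $f,g$ are *compatible* if, for every $p\in\operatorname{int}K$, there are $h\in\operatorname{supp}f$ and $k\in\operatorname{supp}g$ such that $p\in K(C_f(h)\cap C_g(k))$.

**Proposition 5.** *Let $f_1,\dots,f_m$ be bounded and lsc, and let $f_0:=f_1+\dots+f_m$. Then (1) holds if and only if*
$$\operatorname{supp}f_0=\operatorname{supp}f_1+\dots+\operatorname{supp}f_m. \tag{3}$$
*In this case, any two of $f_0,f_1,\dots,f_m$ are compatible.*

*Proof.* The inequality $\le$ in (1) and the inclusion $\supset$ in (3) always hold. Note also that $l-c\in\operatorname{supp}f$ if and only if $f^*(l)\le c$.

Assume (1), and let $h\in\operatorname{supp}f_0$. Then $h-\varepsilon$ belongs to the right-hand side of (3) for every $\varepsilon>0$. That set is closed: the summands are uniformly bounded above, so they stay bounded whenever their sum does. This proves (3).

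Assume (3), and let $l\in\mathcal L$. Write $l-f_0^*(l)=\sum_i h_i$ with $h_i\in\operatorname{supp}f_i$. We can write $h_i=l_i-c_i$ with $\sum_i l_i=l$ and $\sum_i c_i=f_0^*(l)$. Since $f_i^*(l_i)\le c_i$, we obtain (1).

Finally, assume (3), and let $h_0\in\operatorname{supp}f_0$ be optimal at $p\in\operatorname{int}K$. Write $h_0=\sum_{i\ge1}h_i$ with $h_i\in\operatorname{supp}f_i$. Then $C_{f_0}(h_0)=\bigcap_{i\ge1}C_{f_i}(h_i)$, and Lemma 3(ii) gives compatibility. ∎

The proof shows that $\sum_i\operatorname{epi}f_i^*$ is closed. Thus, in our setting, (1) is equivalent both to the additivity condition of [6] and to the weak\* closed additivity condition of [4].

## 3 Zero Duality Gap for Typical Functions

**Definition 6.** A Banach space $\mathcal B$ of functions on $X$ is *admissible* if it has the following properties.

(a) It is continuously embedded in $C(X)$.

(b) It contains the Lipschitz functions as a dense subset.

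(c) Every sequence that has bounded Lipschitz constants and tends uniformly to zero also tends to zero in $\mathcal B$.

The space $C(X)$ is admissible. So is the little Hölder space of exponent $\gamma\in(0,1)$, by which we mean the closure of the Lipschitz functions in the Hölder norm. Indeed, the Hölder seminorm of $f$ is at most $(\operatorname{Lip}f)^\gamma(2\|f\|)^{1-\gamma}$.

A set is *residual* if it contains a countable intersection of dense open sets. We write $\mathbb R_+f+\mathcal H:=\{\lambda f+h:\lambda\ge0,\ h\in\mathcal H\}$.

**Theorem 7.** *Let $n\ge2$, let $X$ and $\mathcal L$ be as in Definition 1, and let $\mathcal B$ be admissible. There is a residual set $\mathcal R\subset\mathcal B$ with the following property. Suppose that $f\in\mathcal R$, that $f_1,\dots,f_m$ are bounded and lsc, and that $f$ is either one of the $f_i$ or their sum. Then the following statements are equivalent.*

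(i) $(f_1+\dots+f_m)^*=f_1^*\Box\cdots\Box f_m^*$ *in* $\mathcal L$.

(ii) $f_i\in\mathbb R_+f+\mathcal H$ *for all* $i=1,\dots,m$.

The theorem rests on the next proposition, which is proved in Section 4. We regard elements of $\mathcal H$ as linear functions on $\mathcal H^*$, and write $\|\cdot\|_Q$ for the supremum norm on $Q$.

**Proposition 8.** *Under the assumptions of Theorem 7, let $\varepsilon>0$ and let $Q\subset\operatorname{int}K$ be a compact convex set with nonempty interior. Let $\mathcal N(Q,\varepsilon)$ consist of those $f\in\mathcal B$ that are compatible with some lsc function $g$ satisfying $\|g\|\le1/\varepsilon$ and*
$$\|\hat g-\lambda\hat f-k\|_Q\ge\varepsilon\quad\text{for all }\lambda\in\mathbb R,\ k\in\mathcal H. \tag{4}$$
*Then $\mathcal N(Q,\varepsilon)$ is nowhere dense in $\mathcal B$.*

*Proof of Theorem 7.* Take an increasing sequence of such sets $Q_j$ with union $\operatorname{int}K$. Put
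$$\mathcal R:=\mathcal B\setminus\bigcup_{i,j\ge1}\mathcal N(Q_j,1/i).$$

(ii) ⇒ (i). Support sets are convex. We have $\operatorname{supp}(\lambda f+h)=\lambda\operatorname{supp}f+h$ for $\lambda>0$, and adding $\operatorname{supp}0$ does not change a support set. Hence (3) holds.

(i) ⇒ (ii). Let $g$ be one of the $f_i$. By Proposition 5, it is compatible with $f$. By the choice of $\mathcal R$, the restriction of $\hat g$ to $Q_j$ lies in the closure of the finite-dimensional space $\mathbb R\hat f+\mathcal H$, and hence in that space.

The pairs $(\lambda,k)$ with $\hat g=\lambda\hat f+k$ on $Q_j$ form a decreasing sequence of nonempty affine subspaces of $\mathbb R\times\mathcal H$. This sequence stabilizes, so a single pair works on all of $\operatorname{int}K$. If $\lambda<0$, then $\hat f$ is both convex and concave there, hence linear, and we may choose another pair with $\lambda=0$.

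The value of a closed proper convex function at any point is its limit along a segment from an interior point of its domain [8, Theorem 7.5]. Applying this at $e(x)$ gives $g(x)=\lambda f(x)+k(x)$. ∎

**Corollary 9.** *Let $n\ge2$ and let $X$ be as in Definition 1. For $f$ in a residual subset of $C(X)$, the following holds simultaneously for all $d\ge2$. Let $\mathcal L$ be the space of polynomials of degree at most $d$, and let $g\notin\mathbb R_+f+\mathcal L$ be bounded and lsc. Then*
$$\inf_X(f+g-l)>\sup_{l'\in\mathcal L}\{-f^*(l')-g^*(l-l')\}$$
*for all $l$ in a nonempty open subset of $\mathcal L$.*

*Proof.* Intersect the residual sets given by Theorem 7 for $d=2,3,\dots$. The two sides are $-(f+g)^*(l)$ and $-(f^*\Box g^*)(l)$. Both are finite concave functions of $l$, hence continuous. The first is never smaller than the second, and they are not identical. ∎

**Remark 10.** (i) Theorem 7 concerns the validity of (1) on all of $\mathcal L$. It does not exclude a zero gap at an individual $l$.

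(ii) Finite dimension of $\mathcal L$ cannot simply be dropped. For $\mathcal L=C(X)$ and continuous $f,g$, the multiplier $l'=f$ closes the gap.

(iii) The value $+\infty$ cannot be allowed for $g$. By Remark 2, the indicator function of a point satisfies (1) with every continuous $f$.

(iv) We make no claim about unbounded real-valued $g$, or about typical elements of spaces of Lipschitz or smooth functions.

## 4 Rigidity of Support Sets

This section proves Proposition 8. Suppose, to the contrary, that $\mathcal N(Q,\varepsilon)$ is dense in a nonempty open set $\mathcal U\subset\mathcal B$. Recall that $r\ge4$.

We first find a function in $\mathcal U$ whose support set is polyhedral in the relevant region. Perturbing this function produces a map $T$ that sends minorants of $f$ to the corresponding minorants of $g$. We then show that $T$ is a homothety.

### 4.1 Polyhedral Approximation

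Fix a Lipschitz function $f_\circ\in\mathcal U$. Choose $\Lambda>\operatorname{Lip}f_\circ$ so large that $\operatorname{Lip}h<\Lambda$ whenever $h\in\mathcal H$ and $\|h\|\le c_Q(\|f_\circ\|+1)$.

For a finite set $V\subset X$ and $w:V\to\mathbb R$, we use McShane's formula [7]:
$$F_{V,w}(x):=\min_{v\in V}\{w(v)+\Lambda\|x-v\|\}.$$
This function is $\Lambda$-Lipschitz. If $\operatorname{Lip}h<\Lambda$, then $h(x)<h(v)+\Lambda\|x-v\|$ for $x\ne v$. Consequently, for such $h$,
$$h\le F_{V,w}\iff h\le w\text{ on }V,\qquad\text{and then }C_{F_{V,w}}(h)=\{v\in V:h(v)=w(v)\}. \tag{5}$$

Put $W_S:=\{h\in\mathcal H:h|_S=0\}$. We choose $V\subset\operatorname{int}X$, with at least $r$ points, and $w$ so that the following conditions hold.

- **(G1)** The evaluations at any $r$ points of $V$ are linearly independent.
- **(G2)** If $v\in S\subset V$ and $|S|=r-2$, then $h\mapsto(\partial_1h(v),\partial_2h(v))$ is injective on the two-dimensional space $W_S$.
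- **(G3)** No element of $\mathcal H$ agrees with $w$ at $r+1$ points.

Conditions (G1) and (G2) require finitely many analytic determinants to be nonzero. None of them vanishes identically. For (G1), this is because the evaluations span $\mathcal H^*$. For (G2), the functionals $e(v),\partial_1e(v),\partial_2e(v)$ are independent, because $1,x_1,x_2\in\mathcal H$, and they can be completed to a basis by evaluations. Given (G1), condition (G3) excludes finitely many hyperplanes of values $w$.

Therefore, for each $\delta>0$, we can take $V$ to be $\delta$-dense in $X$ and $|w-f_\circ|\le\delta$ on $V$. Then $\|F_{V,w}-f_\circ\|\le(1+2\Lambda)\delta$. By Definition 6(c), we can fix $V$ and $w$ so that
$$f_V:=F_{V,w}\in\mathcal U,\qquad\|f_V\|\le\|f_\circ\|+1.$$

Consider the polyhedron $P:=\{h\in\mathcal H:h\le w\text{ on }V\}$. For $h\in P$, write $C(h):=\{v\in V:h(v)=w(v)\}$. By (G1) and (G3), $P$ is pointed and simple. We denote its vertices by $h_\sigma$, where $\sigma=C(h_\sigma)$ has $r$ points. Their normal cones $K(\sigma)$ are the maximal cones of a simplicial fan. Define
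$$\mathcal S:=\{\sigma:K(\sigma)\cap\operatorname{int}Q\ne\emptyset\},\qquad Z:=\{h\in P:\operatorname{Lip}h<\Lambda,\ |C(h)|\ge r-2\}.$$

**Lemma 11.** (i) *The cones $K(\sigma)$, $\sigma\in\mathcal S$, cover $Q$. For $\sigma\in\mathcal S$, we have $h_\sigma\in Z$ and $\hat f_V=h_\sigma$ on $K(\sigma)$.*

(ii) *Any two members of $\mathcal S$ are joined by a chain in $\mathcal S$ in which consecutive members share $r-1$ points.*

(iii) *For $h\in Z$, the point $p_h:=\sum_{v\in C(h)}e(v)$ belongs to $\operatorname{int}K$.*

*Proof.* (i) Let $p\in Q$. By Lemma 3(i), the optimal elements of $\operatorname{supp}f_V$ at $p$ form a nonempty compact subset of the open set $\{\operatorname{Lip}h<\Lambda\}$. By (5), $\operatorname{supp}f_V$ and $P$ coincide in this open set. Hence the optimal elements are local, and so global, maximizers of $p$ on $P$.

They form a relatively open and compact subset of the maximizing face of $P$, so they fill that face. This face contains a vertex, and (i) follows.

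(ii) Join interior points of the two cones by a segment in $\operatorname{int}Q$ that avoids all cones of the fan of dimension at most $r-2$.

(iii) Otherwise, some nonzero $d\in\mathcal H$ is nonnegative on $X$ and satisfies $\langle p_h,d\rangle=0$. Then $d$ vanishes on $C(h)\subset\operatorname{int}X$, and so does its gradient. This contradicts (G2). ∎

There are only finitely many points $p_h$. Fix a compact set $Q'\subset\operatorname{int}K$ that contains a neighbourhood of each of them, and put $M:=c_{Q'}/\varepsilon$.

### 4.2 Splitting of Nodes

For each $v\in V$, choose independent vectors $\xi_v,\zeta_v\in\mathbb R^2\times\{0\}\subset\mathbb R^n$, and define
$$A_v(h):=\langle\xi_v,\nabla h(v)\rangle,\qquad B_v(h):=\langle\zeta_v,\nabla h(v)\rangle.$$
By (G2), a generic choice has the following properties.

- **(D1)** If $S\subset V$ and $|S|=r-2$, then the functionals $A_v,B_v$ $(v\in S)$ are pairwise linearly independent on $W_S$.
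- **(D2)** If $v\in E\subset V$ and $|E|=r-1$, then $A_v$ is nonzero on the line $W_E$.

Enumerate $V=\{v_1,\dots,v_q\}$. For $\tau\in(0,1)$, put $\alpha_{v_i}:=\tau^i$ and $\beta:=\tau^{q+1}$. For $h\in Z$ and $v\in C(h)$, let
$$J_v(h):=\{j\in\mathbb Z:|A_v(h)-j\alpha_v|\le\alpha_v/2\},\qquad I_v(h):=\{i\in\mathbb Z:|B_v(h)-i\beta|\le\beta/2\}.$$
Each of these sets has one or two elements. We call $h$ *$\tau$-regular* in either of two cases:

- all these sets are singletons;
- $|C(h)|=r-2$, one set $J_v(h)$ has two elements, and all the other sets are singletons.

A given $h\in Z$ is $\tau$-regular for all but countably many $\tau$.

Fix an ultrafilter on $(0,1)$ that converges to $0$ and contains the complement of every countable set. All limits of bounded families below are taken along this ultrafilter.

**Lemma 12.** *For each $\tau\in(0,1)$, there are a map $T_\tau:Z\to\{k\in\mathcal H:\|k\|\le M\}$ and a $(c_Q/\varepsilon)$-Lipschitz function $G_\tau$ on $Q$, bounded uniformly in $\tau$, with the following properties.*

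*If $h,h'$ are $\tau$-regular, $v\in C(h)\cap C(h')$ and $D:=T_\tau h-T_\tau h'$, then:*

(i) $D(v)=0$;

(ii) $(j-j')A_v(D)\ge0$ *for all* $j\in J_v(h)$, $j'\in J_v(h')$;

(iii) *if $J_v(h)\cap J_v(h')\ne\emptyset$, then $(i-i')B_v(D)\ge0$ for all $i\in I_v(h)$, $i'\in I_v(h')$.*

*Moreover:*

(iv) *if $\sigma\in\mathcal S$ and $h_\sigma$ is $\tau$-regular, then $G_\tau=T_\tau h_\sigma$ on $Q\cap\operatorname{int}K(\sigma)$;*

(v) $\|G_\tau-\lambda\hat f_V-k\|_Q\ge\varepsilon$ *for all* $\lambda\in\mathbb R$, $k\in\mathcal H$.

*Proof.* **Step 1: the perturbation.** For $h\in Z$ and $v\in V$, we have $\|\nabla h(v)\|<\Lambda$. Hence all the sets $J_v(h)$ and $I_v(h)$ lie in one interval $[-N,N]$.

Let $s,t\in(0,1)$. Replace each $v\in V$ by the cluster of points
$$v+t(j\xi_v+si\zeta_v),\qquad i,j\in\mathbb Z\cap[-N,N],$$
with the respective heights
$$w(v)+\tfrac t2(\alpha_vj^2+s\beta i^2).$$
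For fixed $s$ and small $t$, these points are distinct and lie in $X$. Denote the new data by $V_t,w_t$, and put $f_t:=F_{V_t,w_t}$. As $t\to0$, we have $f_t\to f_V$ uniformly, and hence in $\mathcal B$. So $f_t\in\mathcal U$ for small $t$.

Let $h$ be $\tau$-regular. For $v\in C(h)$, the maximizers of
$$(j,i)\mapsto\big(jA_v(h)-\tfrac12\alpha_vj^2\big)+s\big(iB_v(h)-\tfrac12\beta i^2\big) \tag{6}$$
are exactly the pairs in $J_v(h)\times I_v(h)$. Let $\Gamma_t(h)\subset V_t$ consist of the corresponding cluster points, for all $v\in C(h)$.

Consider the linear system $h_t=w_t$ on $\Gamma_t(h)$, with unknown $h_t\in\mathcal H$. If two of these points belong to one cluster, replace one of their equations by the difference of the two equations divided by $t$. As $t\to0$, the system converges to a system satisfied by $h$. The rows of the limit system are the $e(v)$, $v\in C(h)$, and possibly one functional $A_v$. They are independent by (G1) and (D1). Hence, for small $t$, the evaluations on $\Gamma_t(h)$ are independent, and there are solutions $h_t\to h$.

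For small $t$, we have $h_t<w_t$ at all other points of $V_t$. This is clear in a cluster with $v\notin C(h)$. In a cluster with $v\in C(h)$, compare the point with a member of $\Gamma_t(h)$, and use the first-order expansion together with (6). By (5),
$$h_t\in\operatorname{supp}f_t,\qquad C_{f_t}(h_t)=\Gamma_t(h). \tag{7}$$

**Step 2: minorants of $g$.** For $\eta\in(0,1)$, choose $f_{t,\eta}\in\mathcal N(Q,\varepsilon)$ within distance $\eta$ of $f_t$ in $\mathcal B$. Let $g$ be a corresponding function from Proposition 8. It depends on $\tau,s,t,\eta$, but not on $h$.

Let $\mu_t$ be the measure on $\Gamma_t(h)$ that distributes mass one equally within each cluster. Put $p:=\int e\,d\mu_t$. As $t\to0$, we have $p\to p_h$, so $p\in Q'$ for small $t$.

By compatibility, there are $k=k(h)\in\operatorname{supp}g$ and a finitely supported measure $\mu\ge0$ such that $\int e\,d\mu=p$. The measure $\mu$ is carried both by $C_g(k)$ and by a contact set of $f_{t,\eta}$. Lemma 3 gives $\|k\|\le M$ and $\int f_{t,\eta}\,d\mu=\hat f_{t,\eta}(p)$. Also, $\int h_t\,d\mu=\hat f_t(p)$ by (7). Using (2), we obtain
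$$0\le\int(f_t-h_t)\,d\mu\le2\|f_t-f_{t,\eta}\|\,\langle p,1\rangle.$$

As $\eta\to0$, every weak\* cluster point of the measures $\mu$ is therefore carried by $\Gamma_t(h)$ and represents $p$. By independence, it equals $\mu_t$. Consequently,
$$\operatorname{dist}\big(u,C_g(k(h))\big)\to0\quad\text{as }\eta\to0,\quad\text{for each }u\in\Gamma_t(h). \tag{8}$$

**Step 3: passage to the limit.** Define
$$T_\tau h:=\lim_{s\to0}\lim_{t\to0}\lim_{\eta\to0}k(h),\qquad G_\tau:=\lim_{s\to0}\lim_{t\to0}\lim_{\eta\to0}\hat g|_Q.$$
Put $T_\tau h:=0$ if $h$ is not $\tau$-regular. The limits defining $G_\tau$ exist uniformly on $Q$, by (2), Lemma 3(i) and the Arzelà–Ascoli theorem. Property (v) follows from (4) and (2).

For (iv), fix $p'\in Q\cap\operatorname{int}K(\sigma)$. By (8), if first $t$ and then $\eta$ are small enough, then $p'\in K(C_g(k(h_\sigma)))$. Thus $\hat g(p')=\langle p',k(h_\sigma)\rangle$, and (iv) follows.

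For (i)–(iii), take $u\in\Gamma_t(h)$ and $u'\in\Gamma_t(h')$ in the cluster of $v$, with indices $(j,i)$ and $(j',i')$. On $C_g(k(h))$ we have $k(h)=g\ge k(h')$, and the reverse inequality holds on $C_g(k(h'))$. By (8), the function $D_{s,t}:=\lim_{\eta\to0}(k(h)-k(h'))$ satisfies
$$D_{s,t}(u)\ge0\ge D_{s,t}(u').$$
Put $D_s:=\lim_{t\to0}D_{s,t}$. These inequalities give $D_s(v)=0$. Subtracting them and dividing by $t$ gives, in the limit,
$$(j-j')A_v(D_s)+s(i-i')B_v(D_s)\ge0.$$
Letting $s\to0$ proves (i) and (ii). For (iii), take $j=j'$ and divide by $s$ before passing to the limit. ∎

Set $T:=\lim_{\tau\to0}T_\tau$ and $G:=\lim_{\tau\to0}G_\tau$. By Lemma 12(i),(ii), for all $h,h'\in Z$ and $v\in C(h)\cap C(h')$,
$$(Th)(v)=(Th')(v),\qquad\text{and}\qquad A_v(h)>A_v(h')\ \Rightarrow\ A_v(Th)\ge A_v(Th'). \tag{9}$$

### 4.3 Two-Dimensional Faces

Let $\sigma\in\mathcal S$ and $S\subset\sigma$ with $|S|=r-2$. The set
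$$\Omega_S:=\{h\in Z:C(h)=S\}$$
is a nonempty, convex and relatively open subset of the plane $h_\sigma+W_S$.

**Lemma 13.** *There are $\lambda_S\in\mathbb R$ and $k_S\in\mathcal H$ such that $Th=\lambda_Sh+k_S$ for all $h\in\Omega_S$.*

*Proof.* Since $r\ge4$, we can choose distinct $v,v'\in S$, with $v$ preceding $v'$ in the enumeration of $V$. By (D1),
$$A_{v'}=\kappa A_v+\kappa'B_v\quad\text{on }W_S,\qquad\text{with }\kappa\kappa'\ne0.$$
Define the linear functionals $a:=\kappa A_v$, $b:=\kappa'B_v$ and $c:=a+b$. A tilde denotes composition with $T_\tau$, so that $\tilde c=\tilde a+\tilde b$. Put
$$\alpha:=|\kappa|\alpha_v,\qquad\rho:=\max\{\alpha_{v'},|\kappa'|\beta\}.$$
As $\tau\to0$, we have $\alpha\to0$ and $\rho/\alpha\to0$.

Call the line $\{a=(j+\frac12)\alpha\}$ the *$j$th wall*. By (D1), all but finitely many points of a wall in $\Omega_S$ are $\tau$-regular. By Lemma 12(i), differences of images of $\tau$-regular points of $\Omega_S$ lie in $W_S$. For such points, Lemma 12(ii),(iii) give the following facts.

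- **(W1)** The function $\tilde a$ has a constant value $a_j$ on the $j$th wall. It is at most $a_j$ where $a\le(j+\frac12)\alpha$, and at least $a_j$ where $a\ge(j+\frac12)\alpha$.
- **(W2)** If $c(h)>c(h')+\rho$, then $\tilde c(h)\ge\tilde c(h')$.
- **(W3)** If $h,h'$ lie on adjacent walls and $b(h)>b(h')+\rho$, then $\tilde b(h)\ge\tilde b(h')$.

For (W1), use both indices in $J_v(h)$ when $h$ is on the wall. For (W2), apply Lemma 12(ii) at $v'$. For (W3), note that points on adjacent walls share an index.

Let $R\subset\Omega_S$ be a closed rectangle in the coordinates $(a,c)$. Take $h_1,h_2,h_3,h_4$ in its interior with
$$\Delta_c:=c(h_2)-c(h_1)>0,\qquad\Delta_a:=a(h_4)-a(h_3)>0.$$
Let $\tau$ be small and such that these four points are $\tau$-regular. Define
$$\lambda_\tau:=\frac{\tilde c(h_2)-\tilde c(h_1)}{\Delta_c}.$$
This quantity is bounded uniformly in $\tau$.

Suppose that the walls $j$ and $j+1$ both meet $R$, and put $d_j:=a_{j+1}-a_j\ge0$. Let $\theta,\theta'\in R$ be $\tau$-regular points on these two walls, respectively. Then
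$$b(\theta')-b(\theta)=c(\theta')-c(\theta)-\alpha,\qquad\tilde c(\theta')-\tilde c(\theta)=d_j+\tilde b(\theta')-\tilde b(\theta).$$
Hence (W3) yields
$$\begin{aligned}c(\theta')-c(\theta)>\alpha+\rho\ &\Rightarrow\ \tilde c(\theta')-\tilde c(\theta)\ge d_j,\\ c(\theta')-c(\theta)<\alpha-\rho\ &\Rightarrow\ \tilde c(\theta')-\tilde c(\theta)\le d_j.\end{aligned} \tag{10}$$

We apply (10) along two chains of such pairs $\theta_i,\theta_i'$. In both chains, the points are chosen $\tau$-regular, with $c$-coordinates within $\rho/4$ of the values displayed. For small $\tau$, they all lie in $R$.

For the first chain, let $m_-:=\lfloor\Delta_c/(\alpha+4\rho)\rfloor-1$. For $1\le i\le m_-$, take
$$c(\theta_i)\approx c(h_1)+(i-1)(\alpha+4\rho)+2\rho,\qquad c(\theta_i')\approx c(h_1)+i(\alpha+4\rho).$$
By (10), $\tilde c$ increases by at least $d_j$ within each pair. By (W2), it does not decrease from $h_1$ to $\theta_1$, from $\theta_i'$ to $\theta_{i+1}$, or from $\theta'_{m_-}$ to $h_2$. Thus $\lambda_\tau\Delta_c\ge m_-d_j$.

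For the second chain, let $m_+:=\lceil\Delta_c/(\alpha-4\rho)\rceil+1$. For $1\le i\le m_+$, take
$$c(\theta_i)\approx c(h_1)+(i-1)(\alpha-4\rho)-2\rho,\qquad c(\theta_i')\approx c(h_1)+i(\alpha-4\rho).$$
Now $\tilde c$ increases by at most $d_j$ within each pair, and it does not increase in the connecting steps. Thus $\lambda_\tau\Delta_c\le m_+d_j$.

Since $\alpha m_\pm\to\Delta_c$, we conclude that
$$d_j=\alpha(\lambda_\tau+o(1))\quad\text{uniformly in }j.$$
Summing over the strips between $h_3$ and $h_4$, and using (W1) at the two ends, we obtain
$$\tilde a(h_4)-\tilde a(h_3)=\lambda_\tau\Delta_a+o(1).$$
In the limit,
$$\frac{a(Th_4-Th_3)}{a(h_4-h_3)}=\frac{c(Th_2-Th_1)}{c(h_2-h_1)}.$$

The two pairs of points were chosen independently, so all these quotients have a common value $\lambda$. Pairs with an equal coordinate are handled by passing through a third point. Since $a,c$ are coordinates on $W_S$, it follows that $Th-Th'=\lambda(h-h')$ in the interior of $R$. The set $\Omega_S$ is connected, and the lemma follows. ∎

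### 4.4 Proof of Proposition 8

Let $S\subset E\subset\sigma$, where $\sigma\in\mathcal S$, $|S|=r-2$ and $|E|=r-1$. The set $\{h\in Z:C(h)=E\}$ is a nondegenerate open segment in the closure of $\Omega_S$. Let $h$ be one of its points.

Take $v\in S$. By (D2), $h$ is a limit of points of $\Omega_S$ with larger values of $A_v$, and also of points with smaller values. By (9) and Lemma 13, the function $Th-\lambda_Sh-k_S$ therefore belongs to $W_S$ and is annihilated by every $A_v$, $v\in S$. By (D1), it is zero. Hence
$$Th=\lambda_Sh+k_S\quad\text{whenever }h\in Z\text{ and }C(h)=E. \tag{11}$$

The first relation in (9) now gives $Th_\sigma=\lambda_Sw+k_S$ on $E$. The two possible sets $E$ cover $\sigma$, so (G1) yields
$$Th_\sigma=\lambda_Sh_\sigma+k_S.$$

If two sets $S,S'$ lie in the same $E$, then (11) holds for both on a nondegenerate segment. Thus $(\lambda_S,k_S)=(\lambda_{S'},k_{S'})$. Any two $(r-2)$-point subsets of $\sigma$ are connected by such exchanges, so the pair $(\lambda_S,k_S)$ is the same for all $S\subset\sigma$. By Lemma 11(ii), it is also the same for all $\sigma\in\mathcal S$. Denote it by $(\lambda,k)$.

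By Lemmas 12(iv) and 11(i),
$$G=Th_\sigma=\lambda\hat f_V+k\quad\text{on }Q\cap\operatorname{int}K(\sigma),\qquad\sigma\in\mathcal S.$$
The union of these sets is dense in $Q$, so $G=\lambda\hat f_V+k$ on $Q$. But $G_\tau\to G$ uniformly, and Lemma 12(v) gives $\|G-\lambda\hat f_V-k\|_Q\ge\varepsilon$. This contradiction proves Proposition 8, and with it Theorem 7. ∎

## 5 Example

The following example shows that Theorem 7 fails for $n=1$. Thus, for the spaces of [4, Example 25], the threshold $n\ge2$ is exact.

Let $X$ be a nondegenerate compact interval, and let $\mathcal L:=\operatorname{span}\{x,x^2\}$.

**Proposition 14.** *Let $f\in C(X)$.*

(i) *If $a<b$ belong to $C_f(h)$ for some $h\in\operatorname{supp}f$, then $g_{a,b}(x):=|(x-a)(x-b)|$ satisfies $(f+g_{a,b})^*=f^*\Box g_{a,b}^*$ in $\mathcal L$.*

(ii) *The functions $g_{a,b}$ obtained in this way span an infinite-dimensional space.*

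*Proof.* (i) Subtracting $h$, we may assume that $f\ge0$ and $f(a)=f(b)=0$. Put $q(x):=(x-a)(x-b)$, and take $k\in\operatorname{supp}(f+|q|)$. Consider the closed sets
$$I_1:=\{t\in[-1,1]:k-tq\le f\text{ on }[a,b]\},$$
$$I_2:=\{t\in[-1,1]:k-tq\le f\text{ on }X\setminus(a,b)\}.$$
We have $-1\in I_1$ and $1\in I_2$.

Suppose that some $t\in[-1,1]$ belongs to neither set. Then $k-tq$ is nonpositive at $a$ and $b$, positive at a point between them, and positive at a point outside $[a,b]$. Its derivative would change sign twice, which is impossible for a polynomial of degree at most two.

Thus $I_1\cup I_2=[-1,1]$, and there is $t\in I_1\cap I_2$. Then
$$k=(k-tq)+tq\in\operatorname{supp}f+\operatorname{supp}|q|,$$
and Proposition 5 applies.

(ii) Let $A$ be the union of all contact sets of $f$ that have at least two points. No $e(x)$ is interior to $K$, because $(\cdot-x)^2$ is nonnegative and vanishes at $x$. Hence Lemma 3 gives $\operatorname{int}K\subset K(A)$.

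If $A$ were finite, we would have $K=K(A)$. This is impossible: for $x\notin A$, the function $(\cdot-x)^2$ is positive on $A$ and zero at $x$, so $e(x)\notin K(A)$.

Therefore infinitely many interior points of $X$ are points of nondifferentiability of some $g_{a,b}$. The span of finitely many of these functions has only finitely many such points, which proves (ii). ∎

The proof of Lemma 13 uses two independent directions at one node and a third direction at another node. In this example, the two-dimensional faces have a single contact point and only one direction is available. We do not decide what happens for larger spaces $\mathcal L$ on an interval.
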